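\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bh}{\mathbf h}
\newcommand{\bU}{\mathbf U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

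\begin{document}

\title{\textsf{The Malitsky-Tam algorithm applied to linear subspaces
can be slow from every nonzero diagonal starting point:
a sharp iterated-logarithm threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Singh, and Wang showed that the splitting algorithms of Ryu and of
Malitsky and Tam compute the projection of a point $p$ onto an intersection of
closed linear subspaces, with convergence in norm. It suffices to start them at
$(p,0)$ and at $(p,\ldots,p)$, respectively. For the classical projection methods,
the error is $o(k^{-1/2})$ for a dense set of points $p$, whatever the subspaces.

We show that this fails for both algorithms. Given any positive null sequence, we
construct three subspaces of $\ell_2$ with trivial intersection such that the
Malitsky-Tam error is of the order of that sequence for \emph{no} $p\neq0$.
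For lower bounds valid at all large $k$ there is an exact threshold: the root mean
square error over steps $k+1,\ldots,2k$ can dominate a positive decreasing sequence
$(r_k)$ for every $p\ne 0$ if and only if $\sum r_k^2/(k\ln k)<\infty$.
The critical rate is thus $(\ln\ln k)^{-1/2}$. The same statements hold for Ryu's
algorithm and all $p$ outside the first subspace, and this exception is necessary.
One preliminary projection restores the rate $o(k^{-1/2})$ on a dense set, whereas
no initialization by fixed scalar multiples of $p$ does.
\end{abstract}

{\small\noindent
\textbf{2020 Mathematics Subject Classification:}
Primary 41A25, 47H05, 65K05; Secondary 41A65, 47H09, 90C25.

\noindent
\textbf{Keywords:} best approximation, intersection of subspaces, lower bound,
Malitsky-Tam splitting, operator range, Ryu splitting, slow convergence.}

\section{Introduction}

Our standing assumption is that $n\geq 3$ and that
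\begin{equation}
\text{$U_1,\ldots,U_n$ are closed linear subspaces of a real Hilbert space $X$,}
\end{equation}
with projectors $P_1,\ldots,P_n$. We set
\begin{equation}
Z:=U_1\cap\cdots\cap U_n\quad\text{and}\quad Y:=U_1^\perp+\cdots+U_n^\perp .
\end{equation}
Since $\overline Y=Z^\perp$, the subspace $Z+Y$ is dense in $X$. Given $p\in X$, the
task is to compute $P_Zp$ from the individual projectors.

The algorithms of Ryu \cite{Ryu} (for $n=3$) and of Malitsky and Tam \cite{MT} find
a zero of a sum of $n$ maximally monotone operators by iterating in $X^{n-1}$.
Bauschke, Singh, and Wang \cite{BSW} proved that, for the normal cones of
$U_1,\ldots,U_n$, both converge strongly, and they identified the limit. In particular,
the shadow sequence tends to $P_Zp$ from the \emph{standard starting point}, which is
$(p,0)$ for Ryu splitting and $(p,\ldots,p)$ for Malitsky-Tam splitting. Their analysis
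has since been extended to graph splitting methods \cite{ABCL} and to inconsistent
affine problems \cite{CLT}. Relaxation parameters and linear rates are studied in
\cite{ACLL,AL}.

In finite dimensions the convergence is linear \cite[Section~5]{BSW}. In infinite
dimensions one expects \emph{some} points $p$ to be slow. This is known for cyclic
projections \cite{BDH,BGM} and for the Douglas-Rachford algorithm \cite{DY}.
For those methods, however, fast points are always dense. Every linear averaged
iteration on $X$ has error $o(k^{-1/2})$ on a dense set (Corollary~\ref{c:dense}).
Cyclic projections have error $O(k^{-1/2})$ on $Z+Y$, as Reich and Zalas \cite{RZ}
showed following work of Borodin and Kopeck\'a \cite{BK}, and they converge faster than
any power of $k$ on a dense subspace \cite{BS}.

\emph{We ask how fast the two algorithms of \cite{BSW} are guaranteed to be when the
point $p$ may be chosen as favourably as possible.}
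Let $e_k$ be the error at step $k$ from the standard starting point, and let
$\bar e_k$ be its root mean square over the steps $k+1,\ldots,2k$. We prove the following.
\begin{enumerate}[(a)]
\item For all subspaces and all $p\in Z+Y$, both algorithms satisfy
$\sum e_k^2/(k\ln k)<\infty$. Hence the best of the first $k$ iterates has error
$o((\ln\ln k)^{-1/2})$ (Theorem~\ref{t:upper}).
\item Let $(r_k)$ be positive and decreasing with $\sum r_k^2/(k\ln k)<\infty$, and let
$(s_k)$ be any positive null sequence. There are subspaces of $\ell_2$ with $Z=\{0\}$
for which Malitsky-Tam splitting satisfies $\bar e_k/r_k\to\infty$ and
$\limsup e_k/s_k=\infty$ for \emph{every} $p\neq0$ and \emph{every} relaxation parameter
in $(0,1)$. If $p\in Y\smallsetminus\{0\}$, then even $e_k/r_k\to\infty$
(Theorem~\ref{t:MT}).
\item The same holds for Ryu splitting, for every $p$ outside the proper subspace $U_1$
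(Theorem~\ref{t:Ryu}). In $U_1$ itself, fast points are always dense (Remark~\ref{r:U1}).
\item If the initialization may use one projection, then both algorithms achieve
$e_k=o(k^{-1/2})$ on $Z+Y$. If it uses only fixed scalar multiples of $p$, then all $p$
outside a proper closed subspace can be slow (Section~\ref{sec:other}).
\end{enumerate}
Thus, for the diagonal start, the Malitsky-Tam theorem of \cite{BSW} cannot be
supplemented by a bound $e_k=O(s_k)$ with $(s_k)$ independent of the subspaces, not
even for a single well chosen $p\notin Z$. We know of no earlier example of this kind
for a projection method.

The proofs rest on the fact that, at small angles, both algorithms follow a wave
equation. For two subspaces and the Douglas-Rachford algorithm, the corresponding
rotation is explicit and well known \cite{BBCNPW}. We need a version for arbitrary
subspaces, where no decomposition into planes is available. The standard starting point
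gives the wave an initial velocity. We arrange that this velocity has a prescribed
amount of mass at every one of a sequence of low frequencies, whatever $p\neq0$ is.
This step is inspired by von Neumann's theorem on dense operator ranges with trivial
intersection (see \cite{FW}). The subspaces themselves come from a variant of Halmos's
block description of two projectors \cite{Halmos}.

Section~\ref{sec:aux} contains auxiliary material, and Section~\ref{sec:known} recalls
the two algorithms. We prove (a)--(c) in Section~\ref{sec:main} and (d) in
Section~\ref{sec:other}. Section~\ref{sec:end} lists two open questions.

General notation is as in \cite{BC}, and ``decreasing'' is meant in the weak sense.
Real matrices act blockwise on powers of $X$. For $a\in\RR^m$, $x\in X$ and
$\bz\in X^m$, we write $a\otimes x:=(a_1x,\ldots,a_mx)$ and
$a^\intercal\bz:=\sum_ia_iz_i$. Finally, $\one:=(1,\ldots,1)\in\RR^n$ and
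$\bU:=U_1\times\cdots\times U_n$.

\section{Auxiliary results}
\label{sec:aux}

\subsection{Linear nonexpansive iterations}

The next two statements are standard; we include their short proofs.

\begin{fact}
\label{f:KM}
Let $L$ be a linear nonexpansive operator on a Hilbert space, let $0<\lambda<1$, and let
$z_{k+1}=(1-\lambda)z_k+\lambda Lz_k$. Set $d_k:=\|z_k-Lz_k\|$. Then $(\|z_k\|)$ and
$(d_k)$ are decreasing, and
\begin{equation}
(k+1)d_k^2\leq\sum_{i\geq0}d_i^2\leq\frac{\|z_0\|^2}{\lambda(1-\lambda)}.
\end{equation}
Moreover, $d_k=o(k^{-1/2})$.
\end{fact}
\begin{proof}
We have
$\|z_{k+1}\|^2=(1-\lambda)\|z_k\|^2+\lambda\|Lz_k\|^2-\lambda(1-\lambda)d_k^2
\leq\|z_k\|^2-\lambda(1-\lambda)d_k^2$.
The vectors $z_k-Lz_k$ obey the same recursion as $z_k$, so $(d_k)$ is decreasing.
A decreasing summable sequence is $o(1/k)$.
\end{proof}

\begin{corollary}
\label{c:dense}
In Fact~\ref{f:KM}, the subspace $\Fix L+\ran(\Id-L)$ is dense. If $\bar z\in\Fix L$ and
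$z_0\in\bar z+\ran(\Id-L)$, then $\|z_k-\bar z\|=o(k^{-1/2})$.
\end{corollary}
\begin{proof}
Density follows from $(\ran(\Id-L))^\perp=\Fix L^*=\Fix L$. If $z_0=\bar z+y_0-Ly_0$,
then $z_k-\bar z=y_k-Ly_k$, where $(y_k)$ is the iteration started at $y_0$.
\end{proof}

\subsection{Scales and weights}

For $j\geq0$, set
\begin{equation}
m_j:=6^{(4/3)^j},\qquad \eps_j:=m_j^{-4/5},\qquad
I_j:=\{k\in\mathbb N\mid m_j\leq k<m_{j+1}\}.
\end{equation}
Then $\eps_j\leq1/4$ and
\begin{equation}
\label{e:scales}
(\forall k\in I_j)\quad k^{-4/5}\leq\eps_j\leq k^{-3/5}.
\end{equation}
Our lower bounds involve two sequences $(r_k)$ and $(s_k)$ of positive numbers such that
\begin{equation}
\label{e:rs}
(r_k)\text{ is decreasing},\qquad\sum_{k\geq2}\frac{r_k^2}{k\ln k}<\infty,
\qquad s_k\to0 .
\end{equation}

\begin{lemma}
\label{l:weights}
Assume \eqref{e:rs}, and set $\rho_j:=\sup_{k\geq m_j}r_k$ and
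$\rho_j':=\sup_{k\geq m_j}s_k$. Then there are $w_j>0$ with $\sum_jw_j^2=1$ such that
\begin{equation}
\label{e:weights}
\frac{w_j}{\rho_j+2^{-j}}\to\infty\quad\text{and}\quad
\limsup_{j\to\infty}\frac{w_j}{\rho_j'}=\infty .
\end{equation}
\end{lemma}
\begin{proof}
We have $r_k\geq\rho_{j+1}$ for $k\in I_j$, and $\sum_{k\in I_j}1/(k\ln k)\to\ln(4/3)$.
Hence $a_j:=\rho_j+2^{-j}$ is square summable. So is
$b_j:=a_j(\sum_{i\geq j}a_i^2)^{-1/4}$, and $b_j/a_j\to\infty$. Since $\rho_j'\to0$,
there is an infinite set of indices over which $(\rho_j')$ is summable. For these indices,
add $(\rho_j')^{1/2}$ to $b_j$. Then normalize.
\end{proof}

\section{Known results on Ryu and on Malitsky-Tam splitting}
\label{sec:known}

Each algorithm is described by a linear map $M\colon X^{n-1}\to X^n\colon\bz\mapsto\bx$,
a matrix $B\in\RR^{(n-1)\times n}$ and a vector $\ell\in\RR^{n-1}$.

\subsection{Ryu splitting}

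Here $n=3$, and $\bx=M\bz$ is given by
\begin{equation}
\label{e:MRyu}
x_1=P_1z_1,\qquad x_2=P_2(x_1+z_2),\qquad x_3=P_3(x_1+x_2-z_1-z_2).
\end{equation}
We set $B\bx:=(x_1-x_3,x_2-x_3)$ and $\ell:=(1,0)$.

\subsection{Malitsky-Tam splitting}

Here $\bx=M\bz$ is given by
\begin{equation}
\label{e:MMT}
\begin{gathered}
x_1=P_1z_1,\qquad x_i=P_i(x_{i-1}+z_i-z_{i-1})\quad(1<i<n),\\
x_n=P_n(x_1+x_{n-1}-z_{n-1}).
\end{gathered}
\end{equation}
We set $B\bx:=(x_1-x_2,\ldots,x_{n-1}-x_n)$ and $\ell:=(1,\ldots,1)$.

\subsection{A common description}

In both cases, set $T:=\Id-BM$ and $\kappa:=\|\ell\|^2$. Given $0<\lambda<1$ and
$\bz_0\in X^{n-1}$, the governing and shadow sequences are
\begin{equation}
\label{e:iter}
\bz_{k+1}:=(1-\lambda)\bz_k+\lambda T\bz_k=\bz_k-\lambda B\bx_k,\qquad \bx_k:=M\bz_k .
\end{equation}
The point to be projected and the errors are
\begin{equation}
\label{e:err}
p:=\frac{\ell^\intercal\bz_0}{\kappa},\qquad e_k:=\|x_{k,1}-P_Zp\|,\qquad
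\bar e_k:=\Big(\frac1k\sum_{i=k+1}^{2k}e_i^2\Big)^{1/2}.
\end{equation}
The standard starting point is $\bz_0=\ell\otimes p$.

\begin{fact}[\textbf{Ryu; Malitsky-Tam; Bauschke-Singh-Wang}]
\label{f:BSW}
The operator $T$ is nonexpansive. For every $\bz_0$ and every $0<\lambda<1$, we have
$\bx_k\to\one\otimes P_Zp$. In particular, $e_k\to0$.
\end{fact}
\begin{proof}
See \cite{Ryu} and \cite{MT} for nonexpansiveness, and \cite[Section~4]{BSW} for the limit.
\end{proof}

We shall use a matrix form of the algorithms, in the spirit of \cite{BCN}. Define
$N\in\RR^{n\times n}$ by
\begin{equation}
N\bx:=(x_1,\;x_2-x_1,\;\ldots,\;x_{n-1}-x_{n-2},\;x_n-x_{n-1}-x_1).
\end{equation}

\begin{lemma}
\label{l:form}
The following hold for both algorithms.
\begin{enumerate}[(i)]
\item\label{i:M} $\bx=M\bz$ if and only if $\bx\in\bU$ and $B^*\bz-N\bx\in\bU^\perp$.
\item\label{i:N} $N\one=B^*\ell=-N^*\one=(1,0,\ldots,0,-1)$.
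\item\label{i:B} The matrix $B$ has kernel $\RR\one$, and
$\|x_i-x_j\|\leq\sqrt n\,\|B\bx\|$ for all $\bx\in X^n$ and all $i,j$.
\item\label{i:Theta} There is a diagonal matrix $\Theta$ with $B\Theta\one=\ell$.
It satisfies $\Theta(\bU)\subseteq\bU$.
\item\label{i:fix} If $y\in Z$, then $M(\ell\otimes y)=\one\otimes y$ and
$\ell\otimes y\in\Fix T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item \ref{i:M} restates \eqref{e:MRyu} and \eqref{e:MMT}, because $x=P_iy$ means that
$x\in U_i$ and $y-x\in U_i^\perp$. Item \ref{i:N} is a direct computation. The entries of
$B\bx$ are the differences along the edges of a tree on $\{1,\ldots,n\}$, which gives
\ref{i:B}. Hence $B$ is surjective, which gives \ref{i:Theta}. Item \ref{i:fix} follows
from \ref{i:M}--\ref{i:B}.
\end{proof}

\section{Main results}
\label{sec:main}

From now on,
\begin{equation}
c:=\sqrt{n/\kappa},\qquad\omega:=\lambda c,\qquad d_k:=\|B\bx_k\|=\|\bz_k-T\bz_k\|.
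\end{equation}
Fact~\ref{f:KM} applies to $(d_k)$.

\subsection{A wave approximation}

The following lemma drives both the upper and the lower bounds. The operator $\Phi$
selects shadows that are nearly diagonal, and $\Omega$ records their frequencies.

\begin{lemma}
\label{l:wave}
Let $G$ be a real Hilbert space, and let $\Omega$ be a self-adjoint operator on $G$ with
$\|\Omega\|\leq\eps\leq1$. Let $\Phi\colon G\to X^n$ and $\Psi\colon G\to X^{n-1}$ be
linear and nonexpansive, with $\ran\Phi\subseteq\bU$. Suppose that
\begin{equation}
\label{e:hyp}
B\Phi=\Psi\Omega\quad\text{and}\quad
(\forall\bx\in\bU)\;\;\|\Psi^*B\bx-\Omega\Phi^*\bx\|\leq n\eps\|B\bx\|.
\end{equation}
Set $u_0:=\Phi^*(\one\otimes p)$ and $v_0:=c\,\Psi^*\bz_0$. Then, for both algorithms and
every $k\geq1$,
\begin{equation}
\label{e:wave}
\big\|\Phi^*\bx_k-\cos(k\omega\Omega)u_0-\sin(k\omega\Omega)v_0\big\|
\leq C\Big(\eps\sqrt k+\eps^2k+\frac1{\sqrt k}\Big)\|\bz_0\|,
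\end{equation}
where $C$ depends only on $n$ and $\lambda$. Moreover, if $p=y_1+\cdots+y_n$ with
$y_i\in U_i^\perp$, then
\begin{equation}
\label{e:source}
\|u_0\|\leq n^{3/2}\eps\sum_i\|y_i\|.
\end{equation}
\end{lemma}
\begin{proof}
By homogeneity, assume that $\|\bz_0\|=1$. In this proof, implied constants depend only on
$n$ and $\lambda$. In particular, $\|\bz_k\|\leq1$ and $\|\bx_k\|=O(1)$. Define
\begin{equation}
u_k:=\kappa^{-1}\Phi^*(\one\otimes\ell^\intercal\bz_k),\qquad v_k:=c\,\Psi^*\bz_k .
\end{equation}
Fix $k$ and abbreviate $\bz=\bz_k$ and $\bx=\bx_k$. Take a unit vector $g\in G$ and set
$\bh:=\Phi g\in\bU$, so that $\|\bh\|\leq1$ and $\|B\bh\|\leq\eps$. Write
\begin{equation}
\bx=\one\otimes\bar x+\bx',\qquad\bh=\one\otimes\bar h+\bh',
\end{equation}
where $\bar x$ and $\bar h$ are the means of the components. By
Lemma~\ref{l:form}\ref{i:B}, $\|\bx'\|=O(d_k)$ and $\|\bh'\|=O(\eps)$.

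\emph{Step 1: position.} We have $\ell\otimes\bar h=B\Theta\bh-B\Theta\bh'$ and
$\Theta\bh\in\bU$. Also $\scal{N\one}{\Theta\one}=\scal{\ell}{B\Theta\one}=\kappa$.
Thus Lemma~\ref{l:form}\ref{i:M} gives
\begin{equation}
\scal{\bz}{\ell\otimes\bar h}=\scal{N\bx}{\Theta\bh}+O(\eps)
=\kappa\scal{\bar x}{\bar h}+O(d_k+\eps).
\end{equation}
Now $\scal{u_k}{g}=(n/\kappa)\scal{\bz}{\ell\otimes\bar h}$ and
$\scal{\Phi^*\bx}{g}=n\scal{\bar x}{\bar h}+\scal{\bx'}{\bh'}$. Since $g$ is arbitrary,
\begin{equation}
\label{e:pos}
\|u_k-\Phi^*\bx_k\|=O(d_k+\eps).
\end{equation}

\emph{Step 2: velocity.} By \eqref{e:hyp} and Lemma~\ref{l:form}\ref{i:M}\&\ref{i:N},
\begin{subequations}
\begin{align}
\scal{\Omega\Psi^*\bz}{g}&=\scal{\bz}{B\bh}=\scal{N\bx}{\bh}\\
&=\scal{N\bx}{\one\otimes\bar h}+\scal{N(\one\otimes\bar x)}{\bh'}+\scal{N\bx'}{\bh'}\\
&=\scal{x_n-x_1}{\bar h}+\scal{\ell\otimes\bar x}{B\bh}+O(\eps d_k).
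\end{align}
\end{subequations}
Since $\ell\otimes\bar x=B\Theta\bx-B\Theta\bx'$, the middle term equals
$\scal{\Psi^*B\Theta\bx}{\Omega g}+O(\eps d_k)$. Applying \eqref{e:hyp} to
$\Theta\bx\in\bU$ shows that $\|\Psi^*B\Theta\bx\|=O(\eps)$. Hence
\begin{equation}
\label{e:vel}
\scal{\Omega\Psi^*\bz}{g}=\scal{x_n-x_1}{\bar h}+O(\eps d_k+\eps^2).
\end{equation}

\emph{Step 3: the recursion.} Because $\ell^\intercal B\bx=x_1-x_n$, the iteration
\eqref{e:iter} gives $\scal{u_{k+1}-u_k}{g}=\lambda c^2\scal{x_n-x_1}{\bar h}$ and
$v_{k+1}-v_k=-\omega\Psi^*B\bx$. We use \eqref{e:vel} in the first identity, and
\eqref{e:hyp} and \eqref{e:pos} in the second. This yields
\begin{subequations}
\begin{align}
u_{k+1}&=u_k+\omega\Omega v_k+O(\eps d_k+\eps^2),\\
v_{k+1}&=v_k-\omega\Omega u_k+O(\eps d_k+\eps^2).
\end{align}
\end{subequations}
As $u_k$ and $v_k$ are $O(1)$ and $\|\Omega\|\leq\eps$, it follows that
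\begin{equation}
\begin{pmatrix}u_{k+1}\\v_{k+1}\end{pmatrix}
=\begin{pmatrix}\cos(\omega\Omega)&\sin(\omega\Omega)\\
-\sin(\omega\Omega)&\cos(\omega\Omega)\end{pmatrix}
\begin{pmatrix}u_k\\v_k\end{pmatrix}+O(\eps d_k+\eps^2).
\end{equation}
The block matrix is an isometry of $G\times G$, so the errors at most add up.
By Fact~\ref{f:KM} and Cauchy-Schwarz, $\sum_{i<k}d_i=O(\sqrt k)$. Therefore
\begin{equation}
u_k=\cos(k\omega\Omega)u_0+\sin(k\omega\Omega)v_0+O(\eps\sqrt k+\eps^2k).
\end{equation}
Together with \eqref{e:pos} and $d_k=O(k^{-1/2})$, this proves \eqref{e:wave}.

Finally, if $p=\sum_iy_i$ with $y_i\in U_i^\perp$, then
$\scal{u_0}{g}=\sum_{i,j}\scal{y_i}{h_j}=\sum_{i,j}\scal{y_i}{h_j-h_i}$.
Since $\|h_j-h_i\|\leq\sqrt n\,\eps$, we obtain \eqref{e:source}.
\end{proof}

\subsection{An upper bound for arbitrary subspaces}

\begin{theorem}[\textbf{iterated-logarithm bound}]
\label{t:upper}
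Consider either algorithm with $0<\lambda<1$, and suppose that the point $p$ in
\eqref{e:err} lies in $Z+Y$. Then
\begin{equation}
\label{e:upper}
\sum_{k\geq2}\frac{e_k^2}{k\ln k}<\infty,\qquad
\sum_{k\geq2}\frac{\bar e_k^{\,2}}{k\ln k}<\infty,\qquad
\min_{i\leq k}e_i=o\Big(\frac1{\sqrt{\ln\ln k}}\Big).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:form}\ref{i:fix}, we may subtract $\ell\otimes P_Zp$ from $\bz_0$. So assume
that $p\in Y$; then $e_k\leq\|\bx_k\|$.

Let $B|_{\bU}=JH$ be the polar decomposition. Thus $H$ is positive semidefinite on $\bU$,
the map $J\colon\bU\to X^{n-1}$ is a partial isometry, and $J^*JH=H$. Fix $k\geq3$, set
$\eps:=(k\ln k)^{-1/2}$, and let $\Pi_k$ be the spectral projector of $H$ for $[0,\eps]$.
Since $\|H\bx_k\|=d_k$,
\begin{equation}
\label{e:high}
\frac{\|\bx_k-\Pi_k\bx_k\|^2}{k\ln k}\leq d_k^2 .
\end{equation}
Let $G:=\ran\Pi_k$, let $\Phi$ be the inclusion, and let $\Omega$ and $\Psi$ be the
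restrictions of $H$ and $J$ to $G$. Then \eqref{e:hyp} holds, because
$\Psi^*B\bx=\Pi_kH\bx=\Omega\Phi^*\bx$ for $\bx\in\bU$. With $v:=cJ^*\bz_0$,
Lemma~\ref{l:wave} gives
\begin{equation}
\label{e:low}
\|\Pi_k\bx_k\|\leq\|\sin(k\omega H)\Pi_kv\|+O\big((\ln k)^{-1/2}\big),
\end{equation}
where the implied constant does not depend on $k$. Let $\nu$ be the spectral measure of $v$
with respect to $H$. Then
\begin{equation}
\sum_{k\geq3}\frac{\|\sin(k\omega H)\Pi_kv\|^2}{k\ln k}\leq\int\varphi\,d\nu,
\quad\text{where}\quad
\varphi(t):=\sum_{k\geq3,\;kt^2\leq1}\frac{\sin^2(k\omega t)}{k\ln k}.
\end{equation}
We claim that $\varphi$ is bounded. Clearly $\varphi(0)=0$. For $t>0$, the terms with
$k\leq1/t$ contribute at most $\omega^2t^2\sum_{k\leq1/t}k\leq\omega^2$. If there are other
terms and $m$ is the least of their indices, then all of these indices lie in $[m,m^2]$.
These terms contribute at most $1+\int_m^{m^2}ds/(s\ln s)=1+\ln2$. This proves the claim.

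Both $\sum d_k^2$ and $\sum1/(k\ln^2k)$ converge. Hence \eqref{e:high} and \eqref{e:low}
yield the first assertion in \eqref{e:upper}. The second follows by exchanging the order of
summation, since $\sum_{i/2\leq k<i}1/(k^2\ln k)=O(1/(i\ln i))$. For the third, note that
for each fixed $m\geq2$,
\begin{equation}
\limsup_{k\to\infty}\,(\ln\ln k)\min_{i\leq k}e_i^2\leq\sum_{i\geq m}\frac{e_i^2}{i\ln i},
\end{equation}
and let $m\to\infty$.
\end{proof}

\subsection{A family of triples of subspaces}
\label{ss:family}

Fix sequences $(r_k)$ and $(s_k)$ satisfying \eqref{e:rs}, and weights $(w_j)$ as in
Lemma~\ref{l:weights}.

\begin{definition}
\label{d:slow}
A starting point $\bz_0$ is \emph{slow} if the following hold for every $0<\lambda<1$:
\begin{enumerate}[(i)]
\item\label{s:mean} $\bar e_k/r_k\to\infty$;
\item\label{s:sup} $\limsup_ke_k/s_k=\infty$;
\item\label{s:all} if $p\in Y$, then $e_k/r_k\to\infty$.
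\end{enumerate}
\end{definition}

Let $K:=\bigoplus_{j\geq0}K_j$, where each $K_j$ is a copy of $L^2([1,2];\ell_2)$, and let
$E_j$ be the projector onto $K_j$. Define $\Lambda\colon K\to K$ by
\begin{equation}
(\Lambda f)_j(t):=\eps_j\,t\,f_j(t).
\end{equation}
Then $\Lambda$ is self-adjoint and injective, and $\|\Lambda\|\leq1/2$. Since $K$ is
separable, there is a linear isometry $\iota\colon K\times K\to\ell_2$. Define the isometry
\begin{equation}
S\colon K\times K\to K,\qquad(S\xi)_j(t):=w_j\,\iota\xi ,
\end{equation}
and set $S_1h:=S(h,0)$ and $S_2h:=S(0,h)$. We say that $f\in K$ is \emph{spread} if
\begin{equation}
\label{e:spread}
f\in S\xi+\ran\Lambda\quad\text{for some $\xi\neq0$.}
\end{equation}

Our space is $X:=K\times K$, which is isometric to $\ell_2$. For $h\in K$, write
$\hat h:=(h,0)$. The subspaces depend on an orthogonal operator $Q$ on $K$ and on
self-adjoint operators $A_1,A_2\geq0$ on $K$ with $A_1+A_2=\Id$. Since
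$A_i-A_i\Lambda^2A_i\geq A_i-A_i^2\geq0$, we may set
$R_i:=(A_i-A_i\Lambda^2A_i)^{1/2}$. Define $F_1,F_2\colon K\to X$ by
\begin{equation}
\label{e:F}
F_1h:=(\Lambda A_1h,\;Q^*R_1h),\qquad F_2h:=(\Lambda A_2h,\;R_2h),
\end{equation}
and set
\begin{equation}
U:=\ker F_1^*,\qquad V:=\ker F_2^*,\qquad W:=K\times\{0\}.
\end{equation}
From \eqref{e:F} we get $F_i^*F_i=A_i$ and $F_i^*\hat h=A_i\Lambda h$. Hence
$\hat h-F_i\Lambda h\in\ker F_i^*$, while $F_i\Lambda h\perp\ker F_i^*$. Consequently,
\begin{subequations}
\label{e:proj}
\begin{gather}
P_U\hat h=\hat h-F_1\Lambda h,\qquad P_V\hat h=\hat h-F_2\Lambda h,\\
P_W(F_1h+F_2h)=(\Lambda h,0),\qquad\|F_1h\|^2+\|F_2h\|^2=\|h\|^2.
\end{gather}
\end{subequations}
If $\hat h\in U\cap V$, then \eqref{e:proj} forces $\Lambda h=0$. Thus $U\cap V\cap W=\{0\}$.

We feed these subspaces to the algorithms, and define an isometry
$\Psi\colon K\to X^{n-1}$, as follows.
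\begin{itemize}
\item For Ryu splitting, set $m:=3$, $(U_1,U_2,U_3):=(U,V,W)$ and $\Psi h:=(-F_1h,-F_2h)$.
\item For Malitsky-Tam splitting, pick $m\in\{2,\ldots,n-1\}$. Set $U_i:=U$ for $i<m$,
$U_m:=W$, and $U_i:=V$ for $i>m$. Let $\Psi h$ have $-F_1h$ in position $m-1$, $F_2h$ in
position $m$, and zeros elsewhere.
\end{itemize}
In both cases $Z=\{0\}$ and $U_m=W$.

\begin{lemma}
\label{l:slow}
If $\Psi^*\bz_0$ is spread, then $\bz_0$ is slow.
\end{lemma}
\begin{proof}
Set $\Omega:=\Lambda/\sqrt n$ and $\Phi h:=(P_1\hat h,\ldots,P_n\hat h)/\sqrt n$. Then $\Phi$
is nonexpansive with range in $\bU$, and $B\Phi=\Psi\Omega$ by \eqref{e:proj}. Let
$\bx\in\bU$, with mean $\bar x$. Since $F_1h\perp U$ and $F_2h\perp V$,
\begin{equation}
\scal{B\bx}{\Psi h}=\scal{x_m}{F_1h+F_2h}=\scal{x_m}{(\Lambda h,0)},\qquad
\scal{\bx}{\Phi\Omega h}=\scal{\bar x}{(\Lambda h,0)}.
\end{equation}
Moreover, $\|x_m-\bar x\|\leq\sqrt n\,\|B\bx\|$. Hence the restrictions of $\Phi,\Psi,\Omega$
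to $G=K_j$ satisfy the hypotheses of Lemma~\ref{l:wave} with $\eps=2\eps_j$.

Fix $\lambda$, and let $\xi\neq0$ be as in \eqref{e:spread} for $f=\Psi^*\bz_0$. Let
$k\to\infty$, and let $j$ be the index with $k\in I_j$. Implied constants below do not depend
on $k$. Set
\begin{equation}
u:=E_j\Phi^*(\one\otimes p),\qquad v:=cE_jS\xi,\qquad
\theta(t):=\omega\eps_jt/\sqrt n .
\end{equation}
Then $v$ is a constant function with $\|v\|=cw_j\|\xi\|$, and
$\|cE_j\Psi^*\bz_0-v\|=O(\eps_j)$. Also $\|\bx_i\|\leq\sqrt n\,e_i+O(d_i)$ by
Lemma~\ref{l:form}\ref{i:B}. Thus \eqref{e:wave} and \eqref{e:scales} give
\begin{equation}
\label{e:lower}
\sqrt n\,e_i\geq\|\cos(i\theta)u+\sin(i\theta)v\|_{K_j}-O(k^{-1/10})
\qquad(k\leq i\leq2k).
\end{equation}
The error term is $o(w_j)$, by \eqref{e:weights} and because
$k^{-1/10}\leq m_j^{-1/10}=o(2^{-j})$. By \eqref{e:scales}, $\theta\to0$ and
$k\theta\to\infty$, uniformly on $[1,2]$.

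\ref{s:mean}: Pointwise in $t$, we have
\begin{equation}
\|\cos(i\theta)u+\sin(i\theta)v\|^2
=\frac{\|u\|^2+\|v\|^2}2+\cos(2i\theta)\frac{\|u\|^2-\|v\|^2}2+\sin(2i\theta)\scal uv .
\end{equation}
The means of $\cos(2i\theta)$ and of $\sin(2i\theta)$ over $k<i\leq2k$ have modulus at most
$1/(k|\sin\theta|)$, which is eventually at most $1/4$. The mean of the left side is then at
least $(\|u\|^2+\|v\|^2)/4$. Integrating over $t$, and using \eqref{e:lower} with Minkowski's
inequality, we obtain
\begin{equation}
\label{e:meanlower}
\sqrt n\,\bar e_k\geq\big(\tfrac c2\|\xi\|-o(1)\big)w_j .
\end{equation}
Since $r_k\leq\rho_j$, \eqref{e:weights} gives $\bar e_k/r_k\to\infty$.

\ref{s:sup}: Some $i\in\{k+1,\ldots,2k\}$ satisfies $e_i\geq\bar e_k$, and $s_i\leq\rho_j'$.
As $I_j\neq\varnothing$ for every $j$, the claim follows from \eqref{e:meanlower} and
\eqref{e:weights}.

\ref{s:all}: If $p\in Y$, then $\|u\|=O(\eps_j)=o(w_j)$ by \eqref{e:source}. Because $v$ is
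constant and $\int_1^2\sin^2(k\theta(t))\,dt\to1/2$, the case $i=k$ of \eqref{e:lower} gives
$\sqrt n\,e_k\geq(c\|\xi\|/\sqrt2-o(1))w_j$. Hence $e_k/r_k\to\infty$.
\end{proof}

It remains to choose $A_1,A_2,Q$ so that $\Psi^*(\ell\otimes p)$ is spread for as many points
$p$ as possible.

\subsection{Ryu splitting}

\begin{theorem}[\textbf{main result on Ryu splitting}]
\label{t:Ryu}
Assume \eqref{e:rs}. There are closed linear subspaces $U_1,U_2,U_3$ of $\ell_2$, with
$Z=\{0\}$ and $U_1\neq\ell_2$, such that $(p,0)$ is slow for Ryu splitting, in the sense of
Definition~\ref{d:slow}, for every $p\notin U_1$.
\end{theorem}
\begin{proof}
Take $A_1:=S_1S_1^*$, $A_2:=\Id-A_1$ and $Q:=\Id$. Then $F_1^*F_1$ is the projector onto
$\ran S_1$. So $F_1$ is a nonzero partial isometry with $\ran F_1^*=\ran S_1$, and in
particular $U\neq X$. If $p\notin U=\ker F_1^*$, then $\Psi^*(p,0)=-F_1^*p$ is a nonzero
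element of $\ran S_1$, hence spread. Now apply Lemma~\ref{l:slow}.
\end{proof}

\subsection{Malitsky-Tam splitting}

The operator $\Gamma:=S_1\Lambda-\Lambda S_1^*$ is skew-adjoint, so its Cayley transform
$Q_0:=(\Id+\Gamma)(\Id-\Gamma)^{-1}$ is orthogonal. Since
$Q_0-\Id=2\Gamma(\Id-\Gamma)^{-1}$, we have
\begin{equation}
\label{e:Cayley}
(\forall h\in K)\quad(Q_0-\Id)h\in2S_1\Lambda(\Id-\Gamma)^{-1}h+\ran\Lambda .
\end{equation}
Note that $\Lambda(\Id-\Gamma)^{-1}$ is injective.

\begin{theorem}[\textbf{main result on Malitsky-Tam splitting}]
\label{t:MT}
Let $n\geq3$ and assume \eqref{e:rs}. There are closed linear subspaces $U_1,\ldots,U_n$ of
$\ell_2$ with $Z=\{0\}$ and the following property. For every $p\neq0$ and every
$0<\lambda<1$, Malitsky-Tam splitting started at $(p,\ldots,p)$ satisfies
\begin{equation}
\frac{\bar e_k}{r_k}\to\infty\quad\text{and}\quad
\limsup_{k\to\infty}\frac{e_k}{s_k}=\infty .
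\end{equation}
If in addition $p\in Y$, then $e_k/r_k\to\infty$.
\end{theorem}
\begin{proof}
The operator $D:=S_2\Lambda+\Lambda S_2^*$ is self-adjoint with $\|D\|\leq1$. Take
\begin{equation}
m:=2,\qquad A_1:=\tfrac12(\Id+D),\qquad A_2:=\tfrac12(\Id-D),\qquad Q:=Q_0 .
\end{equation}
Let $p=(p_1,p_2)\in K\times K$ be nonzero. By Lemma~\ref{l:slow}, it suffices to show that
\begin{equation}
f:=-\Psi^*(\ell\otimes p)=F_1^*p-F_2^*p=D\Lambda p_1+R_1Q_0p_2-R_2p_2
\end{equation}
is spread.

If $p_2=0$, then $p_1\neq0$ and $f=S_2\Lambda^2p_1+\Lambda S_2^*\Lambda p_1$. So
\eqref{e:spread} holds with $\xi=(0,\Lambda^2p_1)\neq0$.

Now assume that $p_2\neq0$. The linear subspace $\mathcal L:=\ran S_2+\ran\Lambda$ contains
$\ran D$. Hence it contains the range of
\begin{equation}
R_i^2-\tfrac12\Id=\pm\tfrac12D(\Id-\Lambda^2A_i)-\tfrac12\Lambda^2A_i ,
\end{equation}
where the sign is $+$ for $i=1$ and $-$ for $i=2$. Therefore it also contains the range of
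\begin{equation}
\label{e:sqrt}
R_i-\tfrac1{\sqrt2}\Id=\big(R_i^2-\tfrac12\Id\big)\big(R_i+\tfrac1{\sqrt2}\Id\big)^{-1}.
\end{equation}
Using \eqref{e:Cayley}, we conclude that
\begin{equation}
f\in\tfrac1{\sqrt2}(Q_0-\Id)p_2+\mathcal L
=\sqrt2\,S_1\Lambda(\Id-\Gamma)^{-1}p_2+\ran S_2+\ran\Lambda .
\end{equation}
So \eqref{e:spread} holds with a vector $\xi$ whose first component is
$\sqrt2\,\Lambda(\Id-\Gamma)^{-1}p_2\neq0$.
\end{proof}

\subsection{The exact threshold}

\begin{corollary}
\label{c:threshold}
Let $n\geq3$, let $0<\lambda<1$, and let $(r_k)$ be positive and decreasing. With standard
starting points, the following are equivalent.
\begin{enumerate}[(i)]
\item $\sum_{k\geq2}r_k^2/(k\ln k)<\infty$.
\item There are $n$ closed linear subspaces of $\ell_2$ with $Z=\{0\}$ such that
Malitsky-Tam splitting satisfies $\liminf\bar e_k/r_k>0$ for every $p\neq0$.
\item There are three closed linear subspaces of $\ell_2$ with $Z=\{0\}$ and
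$U_1\neq\ell_2$ such that Ryu splitting satisfies $\liminf\bar e_k/r_k>0$ for every
$p\notin U_1$.
\item For one of the two algorithms, there are subspaces and a point $p\in Z+Y$ such that
$\liminf e_k/r_k>0$.
\end{enumerate}
If $r_k=(\ln\ln k)^{-a}$ for large $k$, where $a>0$, then these statements hold exactly when
$a>1/2$.
\end{corollary}
\begin{proof}
Theorems~\ref{t:Ryu} and~\ref{t:MT} show that (i) implies the other statements. Conversely,
$Y$ is dense in (ii) and (iii), so it contains a point $p$ to which the lower bound applies.
Thus each of (ii)--(iv) implies (i) by Theorem~\ref{t:upper}. The last claim is the integral
test.
\end{proof}

\section{Other initializations}
\label{sec:other}

By Corollary~\ref{c:dense}, fast starting points are dense in $X^{n-1}$. Our examples work
because this dense set can avoid the nonzero standard starting points. We now show that one
projection suffices to reach it when $p\in Z+Y$, and that rescaling does not suffice.

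\begin{proposition}
\label{p:remedy}
Let $q\in X$ and $0<\lambda<1$, and start either algorithm at
$\bz_0:=(\kappa P_1q,0,\ldots,0)$. Then $\bx_k\to\one\otimes P_Zq$. If $q\in Z+Y$, then
$e_k=o(k^{-1/2})$.
\end{proposition}
\begin{proof}
Here $p=P_1q$, so $P_Zp=P_Zq$ and the first claim is Fact~\ref{f:BSW}. Let $q\in Z+Y$ and set
\begin{equation}
\bx:=(\kappa P_1q,0,\ldots,0)-\Theta(\one\otimes P_Zq)\in\bU .
\end{equation}
Then $B\bx=\bz_0-\ell\otimes P_Zq$. By Lemma~\ref{l:form}\ref{i:N},
\begin{equation}
-\one^\intercal N\bx=\ell^\intercal B\bx=\kappa\big((q-P_Zq)-(q-P_1q)\big)\in Y .
\end{equation}
Hence there is $\by\in\bU^\perp$ with $\one^\intercal(N\bx+\by)=0$. By
Lemma~\ref{l:form}\ref{i:B}, $N\bx+\by=B^*\bz$ for some $\bz\in X^{n-1}$.
Lemma~\ref{l:form}\ref{i:M} gives $M\bz=\bx$, and so $\bz_0-\ell\otimes P_Zq=\bz-T\bz$.
Now use Lemma~\ref{l:form}\ref{i:fix} and Corollary~\ref{c:dense}.
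\end{proof}

\begin{remark}
\label{r:U1}
For Ryu splitting and $q\in U_1$, the starting point in Proposition~\ref{p:remedy} is the
standard one. The subspace $U_1\cap(Z+Y)$ contains $P_1(Z+Y)$ and is therefore dense in $U_1$.
Hence the points of $U_1$ must be excluded in Theorem~\ref{t:Ryu}.

This separates the two algorithms. Take the subspaces of Theorem~\ref{t:MT} with $n=3$. Then
$U_1\neq\{0\}$ by \eqref{e:proj}. For every nonzero $p\in U_1\cap Y$, the standard starting
point is slow for Malitsky-Tam splitting, while Ryu splitting has error $o(k^{-1/2})$.
\end{remark}

By Fact~\ref{f:BSW}, the starting point $\sigma\otimes p$ leads to $P_Zp$ whenever
$\sigma\in\RR^{n-1}$ satisfies $\scal{\ell}{\sigma}=\kappa$.

\begin{proposition}
\label{p:scalar}
Consider either algorithm, let $\sigma\in\RR^{n-1}$ satisfy $\scal{\ell}{\sigma}=\kappa$, and
assume \eqref{e:rs}. There are closed linear subspaces $U_1,\ldots,U_n$ of $\ell_2$ with
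$Z=\{0\}$ such that $\sigma\otimes p$ is slow for every $p$ outside a proper closed subspace.
\end{proposition}
\begin{proof}
We use the family of Section~\ref{ss:family}. For Malitsky-Tam splitting, choose $m$ with
$(\sigma_{m-1},\sigma_m)\neq(0,0)$. For both algorithms, we then have
$\Psi^*(\sigma\otimes p)=\gamma_1F_1^*p+\gamma_2F_2^*p$, where
$(\gamma_1,\gamma_2)\neq(0,0)$ does not depend on $A_1,A_2,Q$.

If only one coefficient $\gamma_i$ is nonzero, take $A_i:=S_1S_1^*$ and argue as in
Theorem~\ref{t:Ryu}. The exceptional subspace is $\ker F_i^*$.

Otherwise, take $A_i:=\tau_i\Id$, where $\tau_1:=\gamma_2^2/(\gamma_1^2+\gamma_2^2)$ and
$\tau_2:=1-\tau_1$, and take $Q:=-\operatorname{sign}(\gamma_1\gamma_2)Q_0$. Since
$R_i^2-\tau_i\Id=-\tau_i^2\Lambda^2$, the factorization used in \eqref{e:sqrt} shows that
$R_i-\sqrt{\tau_i}\,\Id$ has range in $\ran\Lambda$. Also
$|\gamma_1|\sqrt{\tau_1}=|\gamma_2|\sqrt{\tau_2}$. For $p=(p_1,p_2)$, we thus get
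\begin{equation}
\Psi^*(\sigma\otimes p)\in-\gamma_2\sqrt{\tau_2}\,(Q_0-\Id)p_2+\ran\Lambda .
\end{equation}
By \eqref{e:Cayley}, this vector is spread whenever $p\notin W$. Now apply
Lemma~\ref{l:slow}.
\end{proof}

\section{Conclusion}
\label{sec:end}

From their standard starting points, the algorithms of Ryu and of Malitsky and Tam satisfy
$\sum e_k^2/(k\ln k)<\infty$ on the dense subspace $Z+Y$. This guarantee is sharp in the sense
of Corollary~\ref{c:threshold}, and for Malitsky-Tam splitting it remains sharp if a single
nonzero point may be chosen after seeing the subspaces. The loss is caused by the
initialization, and one extra projection brings the rate on $Z+Y$ back to $o(k^{-1/2})$.

Two questions remain open. First, for $p\notin Y$ our lower bound at all large $k$ concerns
$\bar e_k$ and not $e_k$, because the two oscillating terms in \eqref{e:lower} might partly
cancel at isolated steps. We do not know the exact threshold for
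$\liminf e_k/r_k>0$ to hold for every $p\neq0$. Second, which of the graph splitting methods of
\cite{BCN,ABCL} can be slow from every nonzero point, like Malitsky-Tam splitting, and which
retain a subspace in which fast points are dense, like Ryu splitting?

\begin{thebibliography}{99}
\small

\bibitem{ABCL}
F.J.\ Arag\'on-Artacho, H.H.\ Bauschke, R.\ Campoy, and C.\ L\'opez-Pastor,
Graph splitting methods: fixed points and strong convergence for linear subspaces,
arXiv:2505.16564, 2025.

\bibitem{ACLL}
F.J.\ Arag\'on-Artacho, R.\ Campoy, I.\ L\'opez-Larios, and C.\ L\'opez-Pastor,
A comparative numerical study of graph-based splitting algorithms for linear subspaces,
arXiv:2603.04231, 2026.

\bibitem{AL}
F.J.\ Arag\'on-Artacho and C.\ L\'opez-Pastor,
On the optimal relaxation parameter of graph-based splitting methods for subspaces,
arXiv:2604.04206, 2026.

\bibitem{BGM}
C.\ Badea, S.\ Grivaux, and V.\ M\"uller,
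The rate of convergence in the method of alternating projections,
\emph{St.\ Petersburg Mathematical Journal}~23 (2012), 413--434.

\bibitem{BS}
C.\ Badea and D.\ Seifert,
Ritt operators and convergence in the method of alternating projections,
\emph{Journal of Approximation Theory}~205 (2016), 133--148.

\bibitem{BBCNPW}
H.H.\ Bauschke, J.Y.\ Bello Cruz, T.T.A.\ Nghia, H.M.\ Phan, and X.\ Wang,
The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine
of the Friedrichs angle,
\emph{Journal of Approximation Theory}~185 (2014), 63--79.

\bibitem{BC}
H.H.\ Bauschke and P.L.\ Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
second edition, Springer, 2017.

\bibitem{BDH}
H.H.\ Bauschke, F.\ Deutsch, and H.\ Hundal,
Characterizing arbitrarily slow convergence in the method of alternating projections,
\emph{International Transactions in Operational Research}~16 (2009), 413--425.

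\bibitem{BSW}
H.H.\ Bauschke, S.\ Singh, and X.\ Wang,
The splitting algorithms by Ryu and by Malitsky-Tam applied to normal cones of linear
subspaces converge strongly to the projection onto the intersection,
arXiv:2109.11072, 2021.

\bibitem{BK}
P.A.\ Borodin and E.\ Kopeck\'a,
Alternating projections, remotest projections, and greedy approximation,
\emph{Journal of Approximation Theory}~260 (2020), 105486.

\bibitem{BCN}
K.\ Bredies, E.\ Chenchene, and E.\ Naldi,
Graph and distributed extensions of the Douglas-Rachford method,
\emph{SIAM Journal on Optimization}~34 (2024), 1569--1594.

\bibitem{CLT}
R.\ Campoy, C.\ L\'opez-Pastor, and D.\ Torregrosa-Bel\'en,
Graph splitting algorithms for inconsistent feasibility problems,
arXiv:2611.02825, 2026.

\bibitem{DY}
D.\ Davis and W.\ Yin,
Convergence rate analysis of several splitting schemes, in
\emph{Splitting Methods in Communication, Imaging, Science, and Engineering},
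Springer, 2016, 115--163.

\bibitem{FW}
P.A.\ Fillmore and J.P.\ Williams,
On operator ranges,
\emph{Advances in Mathematics}~7 (1971), 254--281.

\bibitem{Halmos}
P.R.\ Halmos,
Two subspaces,
\emph{Transactions of the American Mathematical Society}~144 (1969), 381--389.

\bibitem{MT}
Y.\ Malitsky and M.K.\ Tam,
Resolvent splitting for sums of monotone operators with minimal lifting,
\emph{Mathematical Programming}~201 (2023), 231--262.

\bibitem{RZ}
S.\ Reich and R.\ Zalas,
Polynomial estimates for the method of cyclic projections in Hilbert spaces,
\emph{Numerical Algorithms}~94 (2023), 1217--1242.

\bibitem{Ryu}
E.K.\ Ryu,
Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator
resolvent-splitting,
\emph{Mathematical Programming}~182 (2020), 233--273.

\end{thebibliography}

\end{document}
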